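\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathrm{L}^2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uv}{\mathbf{e}_1}

\title{Short proofs for the positive stabilization\\ of a pure diffusion system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piengeon and Winkin studied the heat equation on an interval, actuated at one end and observed at the other. For an observer-based feedback with negative control and observer gains, they showed that a nonnegative initial state stays nonnegative, provided that the initial estimation error is nonpositive or lies in an explicit cone of finite modal sums. We prove this theorem by one integration by parts and one termwise inequality, with well-posedness supplied by the standard generation theorem for elliptic forms. The resolvent of the coupled system is not needed, nor is the original assumption that the two gains differ. We also give short proofs of their four other theorems, which concern optimal gains and a finite difference model of arbitrary order.
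\end{abstract}

\section{Introduction}

A linear system is positive when nonnegative data produce nonnegative states, as one expects from a model of concentrations or absolute temperatures; see \cite{Farina} for finite-dimensional systems and \cite{Batkai} for semigroups. A controller for such a system should respect this property. This is delicate when the controller acts on an estimate of the state: stabilization is in general incompatible with positivity of the joint dynamics of the state and its estimate, see \cite{Rami} and \cite{Binid}. One remedy is to restrict the initial estimate. For finite-dimensional discrete-time systems, for instance, feedback from an estimate that stays below the state is used in \cite{Ohlin}.

For the heat equation with boundary control, positively stabilizing state feedbacks were described by Dehaye and Winkin \cite{Dehaye}. Piengeon and Winkin \cite{PW} determined the smallest feedback and observer gains that achieve a prescribed decay rate, and then closed the loop through the observer. Their study culminates in the last theorem of \cite[Section 5.2]{PW}, which we call the main theorem. It states that, for negative gains, the state stays nonnegative whenever the initial estimation error is nonpositive or belongs to an explicit cone $\mathcal F$, which contains sign-changing functions.

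The only earlier proof known to us, that of \cite{PW}, works in the frequency domain. It obtains the coupled semigroup from a Riesz spectral property, assuming that the two gains differ. It then computes the resolvent of the coupled generator and all its powers, determines their signs with the help of the positivity theorem of \cite{Dehaye}, and returns to the semigroup by the exponential formula.

Our objective is a direct proof in the time domain. It rests on one observation: \emph{a rod stays nonnegative if the actuator never extracts heat while the actuated end is below zero}. This takes one integration by parts (Lemma~\ref{lem:sign}). With a negative feedback gain, the condition holds as soon as the estimation error at the actuated end is nonpositive. For an initial error in $\mathcal F$, that boundary value is a finite sum of exponentials, and its sign is read off term by term. This proves the main theorem (Theorem~\ref{thm:main}), equal gains included.

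We also reprove the four other theorems of \cite{PW}, as Theorems~\ref{thm:Sn}, \ref{thm:S}, \ref{thm:E} and \ref{thm:Fn}. For the optimal gains, one cosine eigenvector replaces the determinant expansions and the dominated convergence argument. For the discretized cone, a two-term recurrence replaces dual cones and generalized Vandermonde determinants. No result of \cite{PW} or \cite{Dehaye} is used.

The tools are classical. Testing against the negative part is Stampacchia's proof of the maximum principle; see \cite[Chapter 10]{Brezis}. Reducing positivity to the sign of the error at the actuated end is how \cite{PW} treats the discretized model, and our inequality \eqref{eq:pivot} is the resolvent estimate of \cite{PW} written for an arbitrary monotone weight. The first Robin eigenvalue of an interval is well known, see \cite[Section 5]{Laugesen}, as are trigonometric eigenvectors of tridiagonal matrices, see \cite{Yueh}. The two-term recurrence is the one behind Putzer's formula \cite{Putzer} and Fill's intertwining of Markov chains \cite[Section 2]{Fill}.

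Section~\ref{sec:model} presents the models and two lemmas. State feedback, state estimation and their combination are treated in Sections~\ref{sec:feedback}, \ref{sec:observer} and \ref{sec:combined}, and Section~\ref{sec:conclusion} concludes. A binomial identity is checked in the Appendix. The proof of Theorem~\ref{thm:main} relies on Lemmas~\ref{lem:wp} and \ref{lem:sign} only.

All spaces are real. We write $\Lt$, $\mathrm H^1$ and $\mathrm H^2$ for the Lebesgue and Sobolev spaces on $(0,L)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\Lt$ or $(\Lt)^d$. The nonpositive cones of $\Lt$ and $\R^n$ are $\Lt_-$ and $\R^n_-$. The first canonical vector of $\R^n$ is $\uv$, and $R(\lambda,A)=(\lambda I-A)^{-1}$. A matrix $M$ is Metzler if its off-diagonal entries are nonnegative; in that case $\exp(tM)$ has nonnegative entries for all $t\ge0$.

\section{Model description}\label{sec:model}

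\subsection{Diffusion system}

Fix $D_a,L>0$ and consider
\begin{equation}\label{eq:heat}
x_t=D_ax_{zz}\ \text{ on }(0,L),\qquad x_z(0,t)+u(t)=0,\qquad x_z(L,t)=0,
\end{equation}
with input $u$ and output $y(t)=x(L,t)$. A \emph{trajectory with input $u$} is a function $x\in C([0,\infty);\Lt)\cap C^1((0,\infty);\Lt)$ such that $x(\cdot,t)\in\mathrm H^2$ and \eqref{eq:heat} holds for every $t>0$. Its initial value is denoted by $x_0$. By the first lemma, mild solutions of all the closed loops below have this regularity.

\begin{lem}\label{lem:wp}
For any $K_0,K_L\in\R^{d\times d}$, the operator $GX=D_aX''$ with domain
\[
D(G)=\{X\in(\mathrm H^2)^d: X'(0)=K_0X(0),\ X'(L)=K_LX(L)\}
\]
generates a holomorphic $C_0$-semigroup on $(\Lt)^d$. In particular, for $t>0$ every mild solution is continuously differentiable, lies in $D(G)$ and satisfies $\dot X=GX$.
\end{lem}

\begin{proof}
We use the generation theorem of Kato and Lions \cite[Theorem 4.3]{Arendt}. Let a Hilbert space $V$ be densely and continuously embedded in a Hilbert space $H$. Let $\mathfrak a$ be a continuous bilinear form on $V$ such that $\mathfrak a(X,X)+\omega\|X\|_H^2\ge\delta\|X\|_V^2$ for some $\omega\in\R$ and $\delta>0$. Then the pairs $(X,F)\in V\times H$ with $\mathfrak a(X,Y)=-\langle F,Y\rangle_H$ for all $Y\in V$ form the graph of the generator of a holomorphic $C_0$-semigroup on $H$.

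Take $H=(\Lt)^d$, $V=(\mathrm H^1)^d$ and
\[
\mathfrak a(X,Y)=D_a\big(\langle X',Y'\rangle+Y(0)^\top K_0X(0)-Y(L)^\top K_LX(L)\big).
\]
The hypotheses hold because $\max|X|^2\le\varepsilon\|X'\|^2+(L^{-1}+\varepsilon^{-1})\|X\|^2$ for every $\varepsilon>0$. The generator is $G$: testing with compactly supported $Y$ gives $X\in(\mathrm H^2)^d$ and $F=D_aX''$, and the identity for general $Y$ is then equivalent to the two boundary conditions.
\end{proof}

\begin{lem}\label{lem:sign}
Let $x$ be a trajectory with input $u$. For $v=x$ and for $v=\min(x,0)$,
\begin{equation}\label{eq:energy}
\frac1{2D_a}\frac{\dd}{\dd t}\|v\|^2=-\|v_z\|^2+u(t)\,v(0,t),\qquad t>0.
\end{equation}
Consequently, if $x_0\ge0$, and if $u(t)\ge0$ at every $t>0$ for which $x(0,t)<0$, then $x(\cdot,t)\ge0$ for all $t\ge0$.
\end{lem}

\begin{proof}
The function $s\mapsto\frac12\min(s,0)^2$ has the Lipschitz derivative $\min(s,0)$, so in both cases $\frac12\frac{\dd}{\dd t}\|v\|^2=\langle x_t,v\rangle=D_a\langle x_{zz},v\rangle$. In both cases $v(\cdot,t)\in\mathrm H^1$ and $x_zv_z=v_z^2$ almost everywhere. Integration by parts gives \eqref{eq:energy}. Under the sign condition, the right-hand side of \eqref{eq:energy} is nonpositive for $v=\min(x,0)$. Since $\|v\|^2$ is continuous on $[0,\infty)$ and vanishes at $t=0$, it vanishes identically.
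\end{proof}

For $\kappa\in\R$, let $A_\kappa$ be the generator obtained from \eqref{eq:heat} with $u(t)=\kappa x(0,t)$, that is, the operator of Lemma~\ref{lem:wp} with $d=1$, $K_0=-\kappa$ and $K_L=0$. Its growth bound is denoted by $\omega_0^\kappa$. We also use the reflection $(Sx)(z)=x(L-z)$.

\subsection{Finite difference model}

Let $n\ge2$, $\Delta z=L/(n-1)$, $p_1=D_a/\Delta z$ and $p_2=D_a/(\Delta z)^2$. The discretization of \eqref{eq:heat} used in \cite{Dehaye,PW} is
\[
\dot x^{(n)}=A^{(n)}x^{(n)}+p_1\uv u,
\]
where $A^{(n)}\in\R^{n\times n}$ is tridiagonal, with diagonal $(-p_2,-2p_2,\dots,-2p_2,-p_2)$ and with entries $p_2$ next to the diagonal. The feedback $u=\kappa x_1^{(n)}$ gives the symmetric Metzler matrix $A^{(n)}_\kappa=A^{(n)}+\kappa p_1\uv\uv^\top$.

We need the following form of the Perron--Frobenius theorem.
\begin{itemize}
\item[(PF)] An eigenvector $w$ of a symmetric Metzler matrix $M$ whose entries are strictly positive belongs to the largest eigenvalue.
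\end{itemize}
Indeed, $Mv=\lambda v$ implies $\lambda|v|\le M|v|$ entrywise, and it suffices to multiply by $w^\top$.

\section{Optimal positively stabilizing state feedbacks}\label{sec:feedback}

Given a required decay rate $\alpha>0$, the design problems of \cite{PW} are
\begin{align*}
\mathbf S_\alpha:&\quad\min_{\kappa\in\R}\kappa^2\quad\text{s.t. $A_\kappa$ generates a positive semigroup and }\omega_0^\kappa\le-\alpha,\\
\mathbf S^{(n)}_\alpha:&\quad\min_{\kappa\in\R}\kappa^2\quad\text{s.t. $A^{(n)}_\kappa$ is Metzler and }\max\sigma(A^{(n)}_\kappa)\le-\alpha.
\end{align*}
We solve both by choosing a positive cosine first and reading off the gain for which it is an eigenvector. Put $\mu=\sqrt{\alpha/D_a}$, and let $\alpha_f^{(n)}$ be the largest eigenvalue of $A^{(n)}$ with its first row and column deleted.

\begin{thm}\label{thm:Sn}
Let $n\ge2$ and $\alpha>0$. Then $\alpha_f^{(n)}=-4p_2\sin^2\frac{\pi}{4n-2}$, and $\mathbf S_\alpha^{(n)}$ is feasible if, and only if, $\alpha<-\alpha_f^{(n)}$. In that case, with $\theta=2\arcsin(\mu\Delta z/2)$, its unique solution is
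\begin{equation}\label{eq:kn}
\kappa_*^{(n)}=-\mu\,\frac{\sin(n\theta)}{\cos((n-\frac12)\theta)}
=\frac1{\sqrt{D_a}}\cdot
\frac{\sum_{l=0}^{n-1}\binom{n+l}{2l+1}(-\alpha)^{l+1}p_2^{-l-1/2}}
{\sum_{l=0}^{n-1}\binom{n+l-1}{2l}(-\alpha)^{l}p_2^{-l}}.
\end{equation}
\end{thm}

\begin{proof}
No $\kappa\ge0$ is feasible, since the quadratic form of $A_\kappa^{(n)}$ equals $\kappa p_1$ at $(1,\dots,1)^\top$. Let $\theta_n=\pi/(2n-1)\le\pi/3$. The function
\[
k_n(\theta)=\frac1{\Delta z}\left(\frac{\cos((n+\frac12)\theta)}{\cos((n-\frac12)\theta)}-1\right)
=-\frac{1-\cos\theta+\sin\theta\tan((n-\frac12)\theta)}{\Delta z}
\]
is a decreasing bijection from $(0,\theta_n)$ onto $(-\infty,0)$. The numbers $w_j=\cos((n-j+\frac12)\theta)$ satisfy
\[
p_2(w_{j-1}-2w_j+w_{j+1})=-4p_2\sin^2(\theta/2)\,w_j,\qquad w_{n+1}=w_n,
\]
and, for $\theta\in(0,\theta_n)$, also $p_2(w_0-w_1)=p_1k_n(\theta)w_1$. So, for $\kappa=k_n(\theta)$, the vector $(w_1,\dots,w_n)^\top$ is a strictly positive eigenvector of $A_\kappa^{(n)}$, and (PF) gives
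\begin{equation}\label{eq:top}
\max\sigma(A_\kappa^{(n)})=-4p_2\sin^2(\theta/2).
\end{equation}
For $\theta=\theta_n$ we have $w_1=0$, and $(w_2,\dots,w_n)^\top$ is a strictly positive eigenvector of the matrix that defines $\alpha_f^{(n)}$. Hence $\alpha_f^{(n)}=-4p_2\sin^2(\theta_n/2)$.

By \eqref{eq:top}, the feasible gains are the values $k_n(\theta)$ with $0<\theta<\theta_n$ and $4p_2\sin^2(\theta/2)\ge\alpha$. Such $\theta$ exist exactly when $\alpha<-\alpha_f^{(n)}$. The optimal one is the smallest, for which $2\sin(\theta/2)=\mu\Delta z$. The first expression in \eqref{eq:kn} follows from $w_0-w_1=-2\sin(n\theta)\sin(\theta/2)$. It is converted into the second in the Appendix.
\end{proof}

\begin{thm}\label{thm:S}
Let $\alpha>0$. Problem $\mathbf S_\alpha$ is feasible if, and only if, $\alpha<\pi^2D_a/(4L^2)$. In that case its unique solution is $\kappa_*=-\mu\tan(\mu L)$, problem $\mathbf S_\alpha^{(n)}$ is feasible for all large $n$, and $\kappa_*^{(n)}\to\kappa_*$.
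\end{thm}

\begin{proof}
If $\kappa\ge0$, write $\kappa=\nu\tanh(\nu L)$ with $\nu\ge0$. Then $\cosh(\nu(L-z))$ is an eigenfunction of $A_\kappa$ with eigenvalue $D_a\nu^2\ge0$, so $\kappa$ is not feasible.

If $\kappa<0$, the semigroup is positive by Lemma~\ref{lem:sign}. Write $\kappa=-\nu\tan(\nu L)$; this defines a decreasing bijection $\nu\mapsto\kappa$ from $(0,\pi/(2L))$ onto $(-\infty,0)$. The eigenfunction $\cos(\nu(L-z))$ gives $\omega_0^\kappa\ge-D_a\nu^2$. For the reverse inequality we complete a square, following Jacobi. The function $r(z)=\nu\tan(\nu(L-z))$ satisfies $r'+r^2=-\nu^2$, $r(0)=-\kappa$ and $r(L)=0$. Integrating $r\,(v^2)'$ by parts, we get for $v\in\mathrm H^1$
\begin{equation}\label{eq:square}
q_\kappa(v):=\|v'\|^2-\kappa v(0)^2=\nu^2\|v\|^2+\|v'-rv\|^2\ge\nu^2\|v\|^2 .
\end{equation}
By \eqref{eq:energy}, $\frac{\dd}{\dd t}\|x\|^2=-2D_aq_\kappa(x)\le-2D_a\nu^2\|x\|^2$. Hence $\omega_0^\kappa=-D_a\nu^2$.

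The feasible gains therefore correspond to $\mu\le\nu<\pi/(2L)$, and the optimal one to $\nu=\mu$. Finally, in Theorem~\ref{thm:Sn} we have $-\alpha_f^{(n)}\to\pi^2D_a/(4L^2)$, $\theta\to0$ and $n\theta\to\mu L$, so \eqref{eq:kn} tends to $\kappa_*$.
\end{proof}

\section{Optimal positive state observers}\label{sec:observer}

The observer of \cite{PW}, with gain $\gamma\in\R$, is
\begin{equation}\label{eq:obs}
\tilde x_t=D_a\tilde x_{zz},\qquad\tilde x_z(0,t)+u(t)=0,\qquad\tilde x_z(L,t)=\gamma\big(\tilde x(L,t)-y(t)\big).
\end{equation}
The error $e=\tilde x-x$ satisfies
\begin{equation}\label{eq:err}
e_t=D_ae_{zz},\qquad e_z(0,t)=0,\qquad e_z(L,t)=\gamma e(L,t).
\end{equation}
Its generator is $B_\gamma:=SA_\gamma S^{-1}$, with growth bound $\omega_0^\gamma$. Problem $\mathbf E_\alpha$ asks to minimize $\gamma^2$ under two constraints: the $(x,\tilde x)$-dynamics \eqref{eq:heat}, \eqref{eq:obs} with $u=0$ is positive, and $\omega_0^\gamma\le-\alpha$.

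\begin{thm}\label{thm:E}
Let $\alpha>0$. Problem $\mathbf E_\alpha$ is feasible if, and only if, $\alpha<\pi^2D_a/(4L^2)$. In that case its unique solution is $\gamma_*=\kappa_*$.
\end{thm}

\begin{proof}
The decay constraint is that of $\mathbf S_\alpha$ and forces $\gamma<0$. By Theorem~\ref{thm:S}, it suffices to show that positivity is then automatic. Let $x_0,\tilde x_0\ge0$. Lemma~\ref{lem:sign} gives $x\ge0$, hence $y(t)\ge0$ for $t>0$. The function $w=S\tilde x$ is a trajectory with input $\gamma(w(0,t)-y(t))$, which is positive whenever $w(0,t)<0$. So $\tilde x\ge0$, again by Lemma~\ref{lem:sign}.
\end{proof}

\section{Observer-based positive stabilization}\label{sec:combined}

We now close the loop by
\begin{equation}\label{eq:fb}
u(t)=\kappa\tilde x(0,t)=\kappa\big(x(0,t)+e(0,t)\big).
\end{equation}
The \emph{$(x,e)$-dynamics} consists of \eqref{eq:heat}, \eqref{eq:err} and \eqref{eq:fb}. For all real $\kappa$ and $\gamma$, it is the case
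\[
K_0=\begin{pmatrix}-\kappa&-\kappa\\0&0\end{pmatrix},\qquad
K_L=\begin{pmatrix}0&0\\0&\gamma\end{pmatrix}
\]
of Lemma~\ref{lem:wp}. Thus, in the mild solution issued from any $(x_0,e_0)\in\Lt\times\Lt$, the component $x$ is a trajectory with input \eqref{eq:fb}, and $e$ is the orbit of $e_0$ under the semigroup generated by $B_\gamma$.

For $\gamma<0$, let $\mu_1<\mu_2<\cdots$ be the positive roots of $\nu\tan(\nu L)=-\gamma$, so that $(i-1)\pi<\mu_iL<(i-\frac12)\pi$. The eigenvalues and normalized eigenfunctions of $B_\gamma$ are
\[
\lambda_i=-D_a\mu_i^2,\qquad\phi_i(z)=c_i\cos(\mu_iz),\qquad c_i>0 .
\]

\subsection{Stability and loss of positivity}

The next result of \cite{PW} explains why the initial error has to be restricted.

\begin{prop}\label{prop:stab}
The $(x,e)$-dynamics is exponentially stable if, and only if, $\kappa<0$ and $\gamma<0$. For such gains, the $(x,\tilde x)$-dynamics is not positive.
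\end{prop}

\begin{proof}
If a gain is nonnegative, the hyperbolic cosine from the proof of Theorem~\ref{thm:S} gives a solution that does not decay: take it as $x_0$, with $e_0=0$, if $\kappa\ge0$, and as $Se_0$ if $\gamma\ge0$.

Let $\kappa,\gamma<0$ and $C=|\kappa|(L+|\gamma|^{-1})$. Since $|e(0)|\le|e(L)|+\sqrt L\,\|e_z\|$, the Cauchy--Schwarz inequality gives $|\kappa|e(0)^2\le Cq_\gamma(Se)$. Hence $2\kappa x(0)e(0)\le q_\kappa(x)+Cq_\gamma(Se)$. Applying \eqref{eq:energy} to $x$ and $Se$, we obtain
\[
\frac1{D_a}\frac{\dd}{\dd t}\big(\|x\|^2+C\|e\|^2\big)
=-2q_\kappa(x)+2\kappa x(0)e(0)-2Cq_\gamma(Se)\le-q_\kappa(x)-Cq_\gamma(Se),
\]
and \eqref{eq:square} yields exponential decay.

Finally, take $x_0=0$ and $\tilde x_0=e_0=\phi_1\ge0$. If $x$ stayed nonnegative, then $\frac{\dd}{\dd t}\int_0^Lx\,\dd z=D_au(t)\le D_a\kappa c_1\exp(\lambda_1t)<0$. The integral would become negative, a contradiction.
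\end{proof}

\subsection{Initial errors that keep the state nonnegative}

We begin with the finite difference model. Let $\gamma<0$, and let $B$ be the matrix $A_\gamma^{(n)}$ with the order of its rows and columns reversed. The discretized $(x,e)$-dynamics is
\begin{equation}\label{eq:disc}
\dot x^{(n)}=A_\kappa^{(n)}x^{(n)}+\kappa p_1\big(\uv^\top e^{(n)}\big)\uv,\qquad\dot e^{(n)}=Be^{(n)}.
\end{equation}
The eigenvalues $\ell_1<\dots<\ell_n$ of $B$ are simple, because an eigenvector is determined by its first entry, and they are negative by \eqref{eq:top}. Let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors. Let $P^{(n)}$ be the matrix with columns
\[
\xi_i=\sum_{k=i}^n\Bigg[\prod_{j=1}^{i-1}\Big(1-\frac{\ell_k}{\ell_j}\Big)\Bigg](v_k)_1v_k,\qquad i=1,\dots,n.
\]
The two cones of \cite{PW} are
\[
\mathcal E^{(n)}=\{e\in\R^n:\uv^\top\exp(tB)e\le0\ \text{ for all }t\ge0\},\qquad
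\mathcal F^{(n)}=\{e\in\R^n:{P^{(n)}}^\top e\le0\}.
\]

\begin{thm}\label{thm:Fn}
Let $n\ge2$ and $\gamma<0$.

\noindent$\alpha$) The matrix $P^{(n)}$ is invertible, $\mathcal F^{(n)}\subseteq\mathcal E^{(n)}$ and $\mathcal F^{(n)}\setminus\R^n_-\ne\emptyset$.

\noindent$\beta$) If $\kappa<0$, $x_0^{(n)}\ge0$ and $e_0^{(n)}\in\mathcal F^{(n)}\cup\R_-^n$, then the solution of \eqref{eq:disc} satisfies $x^{(n)}(t)\ge0$ for all $t\ge0$.
\end{thm}

\begin{proof}
$\alpha$) Since $\uv=\sum_k(v_k)_1v_k$, the definition of $\xi_i$ says that
\[
\xi_1=\uv,\qquad\xi_{i+1}=(I-B/\ell_i)\,\xi_i\quad(1\le i\le n),\qquad\text{where }\xi_{n+1}:=0 .
\]
As $B$ is tridiagonal, $P^{(n)}$ is upper triangular, with diagonal entries $\prod_{j<i}(p_2/|\ell_j|)\neq0$. As $B$ is symmetric, the functions $\eta_i(t)=\xi_i^\top\exp(tB)e$ satisfy
\[
\dot\eta_i=\ell_i\eta_i+|\ell_i|\,\eta_{i+1}\quad(1\le i\le n),\qquad\eta_{n+1}=0 .
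\]
This system has a Metzler matrix. If $e\in\mathcal F^{(n)}$, all $\eta_i$ start nonpositive and therefore stay so. For $i=1$, this says that $e\in\mathcal E^{(n)}$.

Choose the sign of $v_1$ so that $(v_1)_1\le0$. Then $v_1\in\mathcal F^{(n)}$, since $\xi_i^\top v_1=0$ for $i\ge2$. Moreover $v_1\notin\R^n_-$, because it is orthogonal to $v_n$, which can be taken strictly positive by the proof of Theorem~\ref{thm:Sn}.

$\beta$) Since $B$ is Metzler, $\R_-^n\subseteq\mathcal E^{(n)}$. So in both cases the forcing term in the first equation of \eqref{eq:disc} is nonnegative. Since $A_\kappa^{(n)}$ is Metzler, variation of constants gives $x^{(n)}(t)\ge0$.
\end{proof}

We come to the main theorem. For $\gamma<0$, the cone $\mathcal F$ of \cite{PW} consists of all finite sums $\sum_ia_i\phi_i$ such that
\begin{equation}\label{eq:F}
\sum_ia_ic_i\le0\qquad\text{and}\qquad\min_{i:\,a_i<0}\lambda_i>\max_{i:\,a_i>0}\lambda_i,
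\end{equation}
where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The second cone of \cite{PW} is
\[
\mathcal E=\big\{e_0\in\Lt:\exists\,\omega\ge0\ \ \forall\lambda>\omega\ \ \forall m\ge1,\ \ (R(\lambda,B_\gamma)^me_0)(0)\le0\big\}.
\]

\begin{thm}[Main theorem]\label{thm:main}
Let $\gamma<0$.

\noindent$\alpha$) $\mathcal F\subseteq\mathcal E$ and $\mathcal F\setminus\Lt_-\ne\emptyset$.

\noindent$\beta$) Let $\kappa<0$, possibly equal to $\gamma$. For every $e_0\in\mathcal F\cup\Lt_-$ and every nonnegative $x_0\in\Lt$, the mild solution of the $(x,e)$-dynamics satisfies $x(\cdot,t)\ge0$ for all $t\ge0$.
\end{thm}

\begin{proof}
Let $e_0=\sum_ia_i\phi_i\in\mathcal F$. By \eqref{eq:F}, there is $\rho<0$ such that $\lambda_i\le\rho$ when $a_i>0$ and $\lambda_i\ge\rho$ when $a_i<0$. For every nonnegative nondecreasing function $h$ on $(-\infty,0)$, termwise comparison gives
\begin{equation}\label{eq:pivot}
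\sum_ia_ic_i\,h(\lambda_i)\le h(\rho)\sum_ia_ic_i\le0 .
\end{equation}

$\alpha$) For $h(s)=(\lambda-s)^{-m}$ with $\lambda>0$, the left-hand side of \eqref{eq:pivot} is $(R(\lambda,B_\gamma)^me_0)(0)$. Hence $\mathcal F\subseteq\mathcal E$. The function $-\phi_2$ belongs to $\mathcal F$ and is positive near $z=\pi/\mu_2\in(0,L)$.

$\beta$) We claim that $e(0,t)\le0$ for all $t>0$. For $e_0\in\mathcal F$, this is \eqref{eq:pivot} with $h(s)=\exp(st)$. For $e_0\in\Lt_-$, it follows from Lemma~\ref{lem:sign} applied to $w=-Se$, which is a trajectory with input $\gamma w(0,t)$. Consequently, the input $u(t)=\kappa(x(0,t)+e(0,t))$ is positive whenever $x(0,t)<0$, and Lemma~\ref{lem:sign} gives $x\ge0$.
\end{proof}

\begin{rem}
The proof of part $\beta$) uses only the inequality $e(0,t)\le0$ for $t>0$. For $\gamma<0$, this inequality characterizes $\mathcal E$. Indeed, expand an arbitrary $e_0\in\Lt$ as $\sum_ia_i\phi_i$. The sequence $(a_ic_i)$ is bounded and $\sum_i1/|\lambda_i|<\infty$. So $g(t)=e(0,t)=\sum_ia_ic_i\exp(\lambda_it)$ is continuous and integrable on $(0,\infty)$, and
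\[
(R(\lambda,B_\gamma)^{m+1}e_0)(0)=\int_0^\infty\frac{s^m}{m!}\exp(-\lambda s)\,g(s)\,\dd s,\qquad\lambda>0,\ m\ge0 .
\]
Thus $g\le0$ implies $e_0\in\mathcal E$. Conversely, for $\lambda=m/t$, the integral multiplied by $\lambda^{m+1}$ tends to $g(t)$ as $m\to\infty$, by the Post--Widder formula \cite[Chapter VII]{Widder}. So $e_0\in\mathcal E$ implies $g\le0$. In particular, the conclusion of part $\beta$) holds for every $e_0\in\mathcal E$, as also shown in \cite{PW}.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For negative gains, positivity of the state feedback loop and of the observer follows from the sign condition of Lemma~\ref{lem:sign}. The same condition keeps the state nonnegative under observer-based feedback, as long as the estimation error at the actuated end is nonpositive. The cones $\mathcal F$ and $\mathcal F^{(n)}$ of \cite{PW} guarantee that sign, by a termwise comparison and by a bidiagonal Metzler system, respectively. Since Lemma~\ref{lem:sign} involves no explicit solution formula, it is a natural starting point for the convection--diffusion--reaction systems that \cite{PW} proposes for future study.

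\appendix
\section{Proof of Theorem~\ref{thm:Sn}: the binomial expression}

Let $s=-\alpha/p_2=-4\sin^2(\theta/2)$, and put
\[
U_k=\frac{\sin(k\theta)}{\sin\theta},\qquad C_k=\frac{\cos((k+\frac12)\theta)}{\cos(\theta/2)} .
\]
The sum-to-product formulas give
\[
U_0=0,\qquad C_0=1,\qquad U_{k+1}=U_k+C_k,\qquad C_{k+1}=C_k+sU_{k+1}.
\]
By Pascal's rule, the polynomials $\sum_{l\ge0}\binom{k+l}{2l+1}s^l$ and $\sum_{l\ge0}\binom{k+l}{2l}s^l$ satisfy the same relations, so they equal $U_k$ and $C_k$, respectively. Since $p_2\Delta z=\sqrt{D_ap_2}$,
\[
k_n(\theta)=\frac{C_n-C_{n-1}}{\Delta z\,C_{n-1}}=\frac{-\alpha}{\sqrt{D_ap_2}}\cdot\frac{U_n}{C_{n-1}},
\]
which is the second expression in \eqref{eq:kn}.

\end{document}
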